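# The Off-Sequence Error of Prediction by Monotone Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $m=2^{-Km}$ is used to predict a computable sequence of monotone complexity $s$. Hutter bounded the total posterior weight given to wrong bits by $2^s$, and later by $O(s^3)$. We determine which computable bounds are valid. For every universal monotone Turing machine and every computable nondecreasing $F$, the worst-case error is $O(F(s))$ if and only if $\sum_s s/(F(s)\log s)$ converges. Thus $O(s^2(\log\log s)^{1+\varepsilon})$ holds and $O(s^2\log\log s)$ does not. The same criterion governs the squared error, the normalized posterior and the square-loss regret. Every universal machine can be modified, at a cost of one bit, so that a nearly quadratic bound holds with a small explicit constant. Under Levin's more liberal definition of $Km$, the asymptotic upper bound persists and a linear bound is still false.

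## 1 Introduction

**Prediction by shortest programs.** Solomonoff's prior $M$ adds up the weights of all programs consistent with the data. The one-part MDL predictor $m$ keeps only the largest weight. Hutter [Hut03] examined what is lost by this simplification. By items (vi) and (vii) of his main theorem, the posterior and the losses of $m$ converge on every computable sequence. The posterior of the correct bit converges fast. Since $m$ is not a semimeasure, this says nothing about the wrong, *off-sequence* bit, for which he obtained an exponential bound. He named the off-sequence speed as his leading open question. The journal version [Hut06] gives a cubic bound, whose constant is huge for some machines.

**Aim and conclusion.** We settle this question for the machines of [Hut03]. The worst-case off-sequence error is $s^{2+o(1)}$ on every universal machine, and a convergence test decides exactly which computable nondecreasing functions bound it. The error of $M$ is at most $s\ln2$. So even without noise, and however the machine is chosen, keeping only the shortest program costs a factor of about $s$ in the worst case.

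**Contents.** Section 2 fixes notation and the machine model. Section 3 reviews earlier bounds. Section 4 states and discusses the results, Section 5 proves them, and Section 6 lists what remains open.

## 2 Notation and Setup

**Strings.** Strings are binary, $\epsilon$ is the empty string, and $|x|$ is the length of $x$. We write $x\sqsubseteq y$ if $x$ is a prefix of $y$. Two strings are *comparable* if one is a prefix of the other. We put $x_{<t}=x_1\dots x_{t-1}$ and $\bar x_t=1-x_t$, and $x^-$ is $x$ without its last bit. The strings $y_{<t}\bar y_t$ are the *side branches* of $y$. They form a prefix-free set. For $x\sqsubseteq y$, those with $t>|x|$ are the side branches *after* $x$.

**Asymptotic notation.** Logarithms are binary. We write $f\lesssim g$ for $f=O(g)$. Hidden constants may depend on the universal machine.

**Machines.** As in [Hut03], a machine is a Turing machine with one-way input and output tapes and some work tapes. We write $T(p)=x*$ if $T$ has read exactly $p$ at the moment when its output becomes $x$ (see also [FHL16, Sec. 2.1]). A universal machine $U$ simulates any given machine after reading a suitable fixed prefix. Put
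$$Km(x)=\min\{|p|:U(p)=x*\},\qquad m(x)=2^{-Km(x)},\qquad M(x)=\sum_{p:\,U(p)=x*}2^{-|p|}.$$
For $\omega=x_{1:\infty}$ let $Km(\omega)=\sup_nKm(x_{1:n})$. Prefix complexity is denoted by $K$.

*Levin's definition* [Lev73] replaces $U$ by an enumerable set $L$ of pairs $(p,x)$ in which comparable programs have comparable outputs. The set is chosen to minimize complexity up to an additive constant. We take it closed under extending $p$ and shortening $x$. Every machine yields such a set. We use Levin's definition only where we say so.

**Standard facts.** We use the recursion theorem and the following facts [LV97].

- **(F1)** For any machine, universal or not, $m\le M$, and neither function increases under extension. If $Q$ is a prefix-free set of extensions of $x$, then $\sum_{h\in Q}M(h)\le M(x)\le1$.
- **(F2)** Coding theorem: if $f\ge0$ is lower semicomputable and $\sum_if(i)<\infty$, then $f(i)\lesssim2^{-K(i)}$.
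- **(F3)** Kraft–Chaitin theorem: enumerated lengths $l_i$ with $\sum_i2^{-l_i}\le1$ can be effectively assigned prefix-free codewords of these lengths. A machine can read such a codeword without reading past it.

**Error measures.** The posterior and its normalization are
$$m(x_t|x_{<t})=\frac{m(x_{1:t})}{m(x_{<t})},\qquad m_{norm}(x_t|x_{<t})=\frac{m(x_{1:t})}{m(x_{<t}0)+m(x_{<t}1)}.$$
For a loss $\ell_{xy}\in[0,1]$, the predictor $\Lambda_m$ chooses an action $y_t$ minimizing $\sum_{x}m(x|x_{<t})\ell_{xy}$. Minima are assumed to exist, and ties are broken arbitrarily. For $\omega=x_{1:\infty}$ define
$$D(\omega)=\sum_t m(\bar x_t|x_{<t}),\qquad N_\gamma(\omega)=\#\{t:m(\bar x_t|x_{<t})\ge\gamma\},$$
$$R_\ell(\omega)=\sum_t\big(\ell_{x_ty_t}-\min_y\ell_{x_ty}\big).$$
For any such quantity $X$ and integer $s\ge2$, the worst case is
$$X[s]=\sup\{X(\omega):Km(\omega)\le s\},\qquad \sup\emptyset=0.$$

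## 3 Known Bounds for $M$ and $m$

**Theorem 1 (Earlier bounds).**

- (a) If $Km(\omega)\le s$, then $\sum_tM(\bar x_t|x_{<t})\le s\ln2$. [Sol78; Hut06, Thm. 4]
- (b) $m(x_t|x_{<t})\ne1$ for at most $Km(\omega)$ values of $t$, and $D[s]\le2^s$. [Hut03]
- (c) $D[s]\lesssim s^3$. [Hut06, Thm. 6]
- (d) For every $s$ there is a universal machine with $D[s]\ge2^s-2$. [Hut06, Thm. 6]

A stretch of times on which $Km(x_{<t})$ is constant contributes to $D$ at most the value of $M/m$ at its start. Known estimates of this ratio [ZL70, Gác83] therefore improve (c) to $s^2\log^{1+\varepsilon}s$. To our recollection, the outlook of [Hut06] announces $s^2\log s$ without proof, and asks about a linear bound and about machines with a constant of reasonable size. The size of such constants is also discussed in [PH06].

In (d) the machine changes with $s$. We know of no earlier superlinear lower bound for a fixed machine. Recent work of Bauwens and Kuznetsov [BK26] treats similar sums, but for $M$ on selected bits.

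## 4 Off-Sequence Properties of $m=2^{-Km}$

We give the resulting criterion first and the individual bounds afterwards. Throughout, $F$ is a computable nondecreasing function with positive integer values.

**Corollary 2 (The valid error bounds).** *Let $U$ be any universal machine and $r\ge1$. Let $X$ be one of*
$$\sum_tm(\bar x_t|x_{<t})^r,\qquad \sum_tm_{norm}(\bar x_t|x_{<t})^r,\qquad R_\ell\ \text{ for }\ \ell_{xy}=(x-y)^2,\ y\in[0,1].$$
*Then*
$$X[s]\lesssim F(s)\quad\Longleftrightarrow\quad\sum_{s\ge2}\frac{s}{F(s)\log s}<\infty.\tag{1}$$
*If the series converges, then $R_\ell[s]\lesssim F(s)$ for every loss $\ell$.*

**Theorem 3 (Detailed bounds).** *For every universal machine $U$ there is $\gamma>0$ such that the following hold.*

- **(vi₁)** $D[s]\lesssim2^{K(\lceil\log s\rceil)}\,s^2/\log s$. *If the series in (1) converges, then $D[s]\lesssim F(s)$.*
- **(vi₂)** *There is a universal machine $U'$ with $U'(0p)=U(p)$ on which, for all $s\ge2$,*
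$$D[s]\le1536\,s^2(2+\log\log s)^2.$$
- **¬(vi₃)** $N_\gamma[s]\gtrsim s^2/\log s$ *for all sufficiently large $s$.*
- **¬(vi₄)** *If the series in (1) diverges, then $\limsup_sN_\gamma[s]/F(s)=\infty$.*
- **¬(vi₅)** *Under Levin's definition, (vi₁) remains true, but $\limsup_sD[s]/(s\log\log s)=\infty$.*
- **(vii)** $R_\ell(\omega)\le D(\omega)+Km(\omega)$ *for every loss. For the square loss, $R_\ell(\omega)\ge\gamma^2N_\gamma(\omega)/4$.*

**Explanation and discussion.** The labels follow the corresponding items of [Hut03].

(vi₁) gains a factor $\log s$ over the argument through $M/m$. A large error needs many side branches. On entering a typical one, $M$ drops by a power of $s$. Only $O(s/\log s)$ such drops fit on a path before $M$ falls below $2^{-s}$.

(vi₂) shows that the huge constants of Theorem 1(d) can always be avoided. No complexity increases by more than one bit.

¬(vi₃) and ¬(vi₄) count errors of constant size. This is why neither squaring nor normalizing helps. In the proof we build a sequence with many simple side branches and wait for $U$ to refute it with a short program. Kraft's inequality prevents $U$ from always succeeding. This style of argument comes from the allocation game of Gács [Gác83], developed further by Day [Day11]. Here the side branches must also have short individual programs, and errors must occur at many complexity levels of one sequence.

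¬(vi₅) is stated separately because the quadratic lower bound uses the one-way input tape. A second construction excludes a linear bound without it. Its bisection step is the familiar adversary against online learning of thresholds [Lit88].

(vii) turns these bounds into rates for self-optimization.

## 5 Proof of Theorem 3

### (vi₁) and (vi₂)

Let $m$ and $M$ belong, for the moment, to an arbitrary machine $T$. Fix $j\ge1$, and put $n=2^j$ and $a=\lceil j/4\rceil$. Then $1\le a\le n/2$ and $8\cdot4^a\le192\,n/j$.

For $1\le k\le n/2$, let $\mathcal T_k$ be the set of strings $x$ having an extension $y$ with
$$\sum_{h\text{ side branch of }y\text{ after }x}\min\{m(h),4^{-k-a}\}\ \ge\ 2\cdot4^{-k}.\tag{2}$$
This set is enumerable uniformly in $T,j,k$, because the approximation to each $m(h)$ reaches its limit in finite time.

**Lemma 4 (Total width).** *If $A_k\subseteq\mathcal T_k$ are finite prefix-free sets, then $\sum_{k=1}^{n/2}|A_k|4^{-k}\le12\,n/j$.*

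*Proof.* For each $k$ and $x\in A_k$ fix a witness $y$ for (2). Go through its side branches after $x$ in order of length. Give each $h$ the weight $u_k(h)=\min\{m(h),4^{-k-a}\}$ until the total reaches $4^{-k}$, reducing the last weight so that the total is exact. Let $P_{k,x}$ be the set of branches with positive weight.

For fixed $k$, these sets are disjoint and their union is prefix-free. Put $u_k=0$ outside this union.

If $h\in P_{k,x}$, then $h$ and the later side branches contribute at least $4^{-k}$ to (2). They all extend $h^-$, so (F1) gives
$$M(h^-)\ge4^{-k}\ge2^{-n}.\tag{3}$$

To avoid counting a branch at several scales, define
$$u'_k(h)=\max\Big\{0,\ u_k(h)-\sum_{k'>k}u_{k'}(h)\Big\}.$$
If $k_0$ is the least $k$ with $u'_k(h)>0$, then
$$\sum_ku'_k(h)\le u'_{k_0}(h)+\sum_{k>k_0}u_k(h)=u_{k_0}(h)\le M(h).\tag{4}$$

For each $k'>k$, the set $P_{k,x}$ meets at most one set $P_{k',x'}$. Indeed, a common element $h$ gives $x'\sqsubseteq h^-\sqsubseteq y$, and at most one element of $A_{k'}$ is a prefix of $y$. Hence
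$$\sum_{h\in P_{k,x}}u'_k(h)\ge4^{-k}-\sum_{k'>k}4^{-k'}\ge\tfrac23\,4^{-k}.\tag{5}$$

We now bound $\sum_{k,h}u'_k(h)$ by splitting the pairs with $u_k(h)>0$ into two kinds.

First suppose $M(h)>2^{-a}4^{-k}$. Then $u'_k(h)\le4^{-k-a}<2^{-a}M(h)$. By (F1) these pairs contribute at most $2^{-a}$ for each $k$. Their total is at most $2^{-a}n/2\le n/(4a)$.

In every other pair, (3) shows that $h$ is *steep*, meaning that $M(h)\le2^{-a}M(h^-)$ and $M(h^-)\ge2^{-n}$. If $h_1\sqsubset\dots\sqsubset h_r$ are steep, then
$$2^{-n}\le M(h_r^-)\le2^{-a(r-1)},$$
so $r\le n/a+1\le3n/(2a)$. Grouping the steep strings by their number of steep prefixes gives at most $3n/(2a)$ prefix-free sets. By (4) and (F1), the pairs of the second kind contribute at most $3n/(2a)$.

With (5) we obtain
$$\sum_k|A_k|4^{-k}\le\frac32\Big(\frac14+\frac32\Big)\frac na\le\frac{3n}a\le\frac{12n}j.\qquad\square$$

**Lemma 5 (Coding).** *From $T$ and $j$ one can effectively construct a machine $V_{T,j}$ with the following property. If $m_T\ge2^{-\lambda}m_{V_{T,j}}$ for some $\lambda\ge0$, then on $T$*
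$$D[s]\le192\cdot2^\lambda(s+1)\,n/j\qquad\text{for }s\le n=2^j.$$

*Proof.* We use the usual online covering of an enumerable tree by paths. Enumerate all $\mathcal T_k$, and keep for each $k$ a list of growing strings, called paths. When $x$ appears in $\mathcal T_k$, act as follows.

- If $x$ is a prefix of a path on list $k$, do nothing.
- If $x$ properly extends a path on list $k$, prolong that path to $x$.
- Otherwise open a new path $x$ on list $k$, and request for it a codeword of length $2k+\lceil\log(12n/j)\rceil$.

List $k$ is at all times a prefix-free subset of $\mathcal T_k$. By Lemma 4 the requests satisfy Kraft's inequality, so (F3) applies. The machine $V_{T,j}$ reads a codeword and prints the corresponding path as it grows. By hypothesis,
$$m(x)\ge2^{-\lambda}\,4^{-k}\frac{j}{24n}\qquad\text{for }x\in\mathcal T_k.\tag{6}$$

Let $Km(\omega)\le s$. Consider a finite interval $t_1\le t\le t_2$ on which $Km(x_{<t})$ has a constant value $r\le s$. Put $B=\sum_{t=t_1}^{t_2}m(\bar x_t|x_{<t})$. Since $Km(x_{<t})$ is nondecreasing and takes at most $s+1$ values, it suffices to prove $B\le192\cdot2^\lambda n/j$. We may assume $B>8\cdot4^a$.

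Put $x=x_{<t_1}$. The side branches of $x_{1:t_2}$ after $x$ have total $m$-weight $B2^{-r}\le1$. Choose the integer $k\ge1$ with
$$2\cdot4^{-k}\le B2^{-r}<8\cdot4^{-k}.$$
Then $2^{-r}<4^{-k-a}$, so $k\le n/2$. Each of these branches has $m(h)\le2^{-r}$, so none is truncated in (2). Thus $x\in\mathcal T_k$, and (6) gives
$$2^{-r}=m(x)\ge2^{-\lambda}\,B2^{-r}\frac{j}{192n}.\qquad\square$$

**Proof of (vi₁).** Take $T=U$ and $j=\lceil\log s\rceil$. A single machine can read a halting program for $j$ and then run $V_{U,j}$. So Lemma 5 applies with $\lambda=K(j)+O(1)$, which is the first claim.

Grouping terms into dyadic blocks shows that, for any fixed integer $c$, the series in (1) converges if and only if
$$\sum_j\frac{4^j}{j\,F(2^{j+c})}<\infty.\tag{7}$$
In that case (F2), with $c=-1$, gives $2^{K(j)}4^j/j\lesssim F(2^{j-1})\le F(s)$. $\square$

**Proof of (vi₂).** Let $\langle j\rangle$ be Elias's prefix code for $j$, of length at most $\log j+2\log(1+\log j)+1$. Lemma 5 holds for every machine. The recursion theorem therefore gives a machine with
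$$U'(0p)=U(p),\qquad U'(1\langle j\rangle p)=V_{U',j}(p).$$
It is universal, and Lemma 5 applies to it with $2^\lambda\le4j(1+\log j)^2$. For $j=\lceil\log s\rceil$ we have $n\le2(s-1)$ and $1+\log j\le2+\log\log s$. Substitution gives the bound. $\square$

### ¬(vi₃) and ¬(vi₄)

A *plan* $E$ consists of a finite set $J$ of integers $j\ge8$, and integers $0\le e_j\le j$ with $\sum_{j\in J}2^{-e_j}\ge1$.

**Lemma 6 (Every plan succeeds at some scale).** *There are $\gamma>0$ and $c$, depending only on $U$, such that for every plan $E$ there are $j\in J$ and $\omega$ with*
$$Km(\omega)\le K(E)+2^{j+2}+c,\qquad N_\gamma(\omega)\ge2^{e_j-12}\,4^j/j.$$

*Proof.* Number the plans effectively, and put $\rho_E=0^i1$ for the $i$-th plan. These strings are prefix-free. By (F1) and (F2) there is an integer $c_0\ge0$, independent of $E$, such that
$$M(\rho_E)\le2^{c_0-6-\kappa},\qquad\text{where }\kappa=K(E).\tag{8}$$

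**Parameters.** For $j\in J$ put
$$I_j=(2^j,2^{j+1}],\qquad b_j=j+e_j,\qquad g_j=\lceil\log 8j\rceil.$$
We write $b,g$ when $j$ is clear. Since $j\ge8$,
$$g+2\le b\le2^{j-1},\qquad b\,2^{-g}\le\tfrac14,\qquad2^g<16j.$$
A string $q$ is *marked* if $|q|\in I_j$ for some $j\in J$ and $q$ ends in $g_j$ ones.

**Construction.** We traverse a finite binary tree depth first. Each visited string $q$ gets a *label* $v(q)$, and some strings are *cut*. The counter $\nu_k$ holds the number of strings of length $k$ cut so far.

Let $|q|=2^{j+1}$ with $j\in J$. A level $k$ with $3\cdot2^{j-1}<k\le2^{j+1}$ is currently *good* for $q$ if both of the following hold.

- **(G1)** $q_{k-b+1}=1$, and no $q_{1:i}$ with $k-b<i\le k$ is marked.
- **(G2)** No proper extension of $q_{1:k-b}$ of length at most $k$ has been cut.

Note that $(k-b,k]\subseteq I_j$. Put $v(\epsilon)=\rho_E$ and call Visit$(\epsilon)$, where Visit$(q)$ is the following procedure.

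1. If $q\ne\epsilon$, define its index $\iota(q)$. For marked $q$ it is the value of $q$ as a binary number, which is below $2^{|q|}$. For unmarked $q$ it is the current value of $2^{|q|}+\nu_{|q|}$. Put $v(q)=v(q^-)\,0^{\iota(q)}1$.

2. Suppose $|q|=2^{j+1}$ with $j\in J$, and $q$ has at least $2^{j-5}$ good levels. Search all runs of $U$ for one that, for some $1\le k\le|q|$, prints $v(q_{1:k})$ after reading at most $\kappa+k-c_0$ bits. If one is found, take the **least** such $k$ for this run. Put $d=q_{1:k}$, and let $\pi_d$ be the input read when $v(d)$ was completed. Then *cut* $d$: increase $\nu_k$ by one and end the call Visit$(d)$, together with all calls inside it.

3. If step 2 does not apply and $|q|<2^{\max J+1}$, call Visit$(q0)$ and then Visit$(q1)$.

The procedure is computable from $E$ and $\kappa$, hence from a shortest program for $E$. A machine can read that program, then read $q$ bit by bit, printing each label once it is assigned. So for a constant $c_1$ independent of $E$,
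$$Km(v(q))\le\kappa+|q|+c_1\qquad\text{for all visited }q.\tag{9}$$

**Cuts have small total weight.** We show that the programs $\pi_d$ are pairwise incomparable. Suppose that $d$ is cut before $d'$ and that $\pi_d,\pi_{d'}$ are comparable. Then $v(d)$ and $v(d')$ are comparable. Put $k=|d|$ and $k'=|d'|$. A label determines the sequence of indices along its string, so there are two cases.

If $k'\ge k$, then $\iota(d'_{1:k})=\iota(d)$. But $d'_{1:k}$ was first visited after $d$ was cut, and the index of $d$ is never used again at length $k$. For marked $d$, this is because the index determines $d$. For unmarked $d$, it is because $\nu_k$ has increased.

If $k'<k$, then $v(d')=v(d_{1:k'})$. The run found when $d$ was cut printed this label on its way to $v(d)$. Since the programs are comparable, it had then read exactly $\pi_{d'}$, which has at most $\kappa+k'-c_0$ bits. This contradicts the minimality of $k$. (This is the step that needs the one-way input tape.)

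Each $\pi_d$ makes $U$ print an extension of $\rho_E$. Hence $\sum_d2^{-|\pi_d|}\le M(\rho_E)$. With $|\pi_d|\le\kappa+|d|-c_0$ and (8), we get
$$\sum_{d\text{ cut}}2^{-|d|}\le2^{-6}.\tag{10}$$

**The procedure does not terminate.** Suppose it does. Let $\delta_j$ be the part of the sum (10) with $|d|\in I_j$. Since $\sum_j2^{-e_j}\ge1$, some $j\in J$ has $\delta_j\le2^{-e_j-6}$.

Choose $p$ uniformly among the strings of length $2^{j+1}$, and evaluate (G2) with the final set of cuts. Each of the $2^{j-1}$ candidate levels satisfies (G1) with probability at least $\frac12-b2^{-g}\ge\frac14$.

A cut string $d$ can violate (G2) at level $k$ only if $k-b<|d|\le k$. It then does so with probability $2^{b-k}$. The expected number of levels violating (G2) is therefore at most
$$\sum_{d\text{ cut},\,|d|\in I_j}\ \sum_{k\ge|d|}2^{b-k}=2^{b+1}\delta_j\le2^{j-5}.$$

By (10), some prefix of $p$ is cut with probability at most $2^{-6}$. Let $Z$ be zero in that event, and otherwise the number of good levels. Then
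$$\mathbf E[Z]\ge2^{j-1}\big(\tfrac14-\tfrac1{64}\big)-2^{j-5}\ge2^{j-5}.$$
So some $p$ has no cut prefix and at least $2^{j-5}$ good levels. Having no cut prefix, $p$ is visited. These levels are good at that time too, since the set of cuts only grows. Step 2 therefore applies at $p$. It either runs forever or cuts a prefix of $p$, a contradiction.

**The sequence.** The tree is finite, so the search in step 2 runs forever at some $p$, with $|p|=2^{j+1}$ and $j\in J$. Hence
$$Km(v(p_{1:k}))>\kappa+k-c_0\qquad\text{for }1\le k\le|p|.\tag{11}$$
Let $\omega=v(p)0^\infty$. It is computed from a shortest program for $E$ and a self-delimiting copy of $p$. So $Km(\omega)\le\kappa+2|p|+O(1)$, as required.

Fix a good level $k$ of $p$ and put $u=p_{1:k-b}$. By (G1), $p$ extends $u1$, so Visit$(u0)$ has ended and Visit$(u)$ is still active. Any string cut since Visit$(u)$ began properly extends $u$, and by (G2) it is longer than $k$. Consequently all extensions of $u0$ of length $k$ have been visited, and $\nu_1,\dots,\nu_k$ have been constant during Visit$(u)$.

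Consider the strings
$$q=u\,0\,z\,0\,1^g,\qquad|z|=b-g-2,$$
where $z$ contains no $g$ consecutive ones. There are at least $2^{b-g-2}(1-b2^{-g})\ge2^{b-g-3}$ of them.

For $k-b<i<k$, both $q_{1:i}$ and $p_{1:i}$ are unmarked, so they have the same index. Thus $v(q^-)=v(p_{<k})$. Moreover $q$ is marked and $p_{1:k}$ is not, so $\iota(q)<2^k\le\iota(p_{1:k})$. Therefore
$$h=v(q)=v(p_{<k})\,0^{\iota(q)}1$$
is a side branch of $\omega$.

By (9), $Km(h)\le\kappa+k+c_1$. By (11) at level $k-1$ and monotonicity, $Km(h^-)\ge\kappa+k-c_0$. So
$$m(h)/m(h^-)\ge\gamma:=2^{-c_0-c_1}.$$
Different pairs $(k,q)$ give different branches. Hence
$$N_\gamma(\omega)\ge2^{j-5}\cdot2^{b-g-3}\ge2^{e_j-12}\,4^j/j.\qquad\square$$

**Proof of ¬(vi₃).** Take $J=\{j\}$ with $j=\lfloor\log s\rfloor-3$ and $e_j=0$. Then $K(E)=O(\log j)$. For large $s$, the sequence of Lemma 6 has $Km(\omega)\le2^{j+3}\le s$ and $N_\gamma(\omega)\gtrsim s^2/\log s$. $\square$

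**Proof of ¬(vi₄).** Put $w_j=4^j/(jF(2^{j+3}))$. By (7), $\sum_jw_j=\infty$. Given an integer $A\ge8$, let $e_j$ be the least nonnegative integer with $2^{e_j}\ge A/w_j$. Then $2^{-e_j}\ge\min\{1,w_j/(2A)\}$, so $\sum_j2^{-e_j}$ diverges. The terms with $e_j>j$ have a finite sum.

Collect the $j\ge A$ with $e_j\le j$, in increasing order, until their terms sum to at least $1$. This plan is computable from $A$, so $K(E)=O(\log A)$. For large $A$, Lemma 6 gives $j\ge A$ and $\omega$ with
$$Km(\omega)\le2^{j+3},\qquad N_\gamma(\omega)\ge2^{-12}A\,F(2^{j+3}).\qquad\square$$

### ¬(vi₅)

In this part $Km$ is defined by Levin's set $L$. Let $M(x)$ be the uniform measure of the infinite inputs having a prefix $p$ with $(p,x)\in L$. Then (F1) holds, and by optimality $m$ dominates the corresponding function of every machine up to a constant. The proof of (vi₁) therefore applies unchanged.

**Parameters.** For the lower bound fix an integer $A\ge2$. For $i\ge i_0=2^A$ put
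$$G_i=4^A\,i\,\lceil\log i\rceil\lceil\log\log i\rceil,\qquad k_{i_0}=0,\qquad k_{i+1}=k_i+\lceil\log4G_i\rceil.$$
Since $4^A\le i^2$, we have $k_{i+1}\lesssim i\log i$ uniformly in $A$. The series $\sum_i1/G_i$ diverges. Let $i_1$ be least with $\sum_{i_0\le i<i_1}1/G_i>2$.

**Construction.** A *call* of depth $i$ is a string $q$ of length $k_i$ with a label $v(q)$. We start with the call $\epsilon$, labelled $\epsilon$. Calls of depth $i_1$ do nothing.

A call $q$ of depth $i<i_1$ executes its $R=2^{k_{i+1}-k_i}$ extensions of length $k_{i+1}$ as subcalls, one after another. It groups them into *rounds*. Round number $\nu$ has the base $w=v(q)0^\nu1$ and starts with $(\alpha,\beta)=(0,2^R)$. While subcalls remain, it repeats the following steps.

1. Put $a=(\alpha+\beta)/2$. Label the next subcall $w0^a1$ and execute it.

2. A collected program of length at least $k_{i+1}$ is *new* if no earlier collected program of length at least $k_{i+1}$ has the same first $k_{i+1}-1$ bits. If a new program was collected during the subcall, *discard* the subcall and set $\alpha=a$. Otherwise *keep* it and set $\beta=a$.

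3. If $G_i$ subcalls of this round have been kept, put $y=w0^\beta$. Wait for a pair $(\pi,y)\in L$ with $|\pi|=k_{i+1}-1$. Then *collect* $\pi$ and start the next round.

A round has at most $R$ subcalls, so its positions $a$ are distinct integers. By induction, distinct calls of equal depth have incomparable labels, and distinct rounds of equal depth have incomparable bases.

Kept positions are at least $\beta$ and discarded positions are below $\beta$. So the string $y$ of step 3 is a prefix of the kept labels of its round. It is incomparable with the label of **every** discarded call of depth $i+1$, in this round or any other.

**Some wait is infinite.** Suppose the construction terminates. We first show that the collected programs are pairwise incomparable. Let $\pi$ be collected at depth $i$ for $y$. It is not collected for another round of depth $i$, because the bases are incomparable.

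If a proper extension of $\pi$ is ever collected, consider the first one. It is new, so the call of depth $i+1$ during which it is collected is discarded. Its output extends the label of that call, and is therefore incomparable with $y$. This contradicts the defining property of $L$.

There are $2^{k_{i+1}}$ calls of depth $i+1$. Each discarded one uses up a string of length $k_{i+1}-1$, so at least half are kept. At most $G_i2^{k_i}\le2^{k_{i+1}-2}$ kept calls lie in unfinished rounds. Hence at least $2^{k_{i+1}-2}/G_i$ programs are collected at depth $i$. Their Kraft sum is at least $1/(2G_i)$. The sum over $i$ exceeds $1$, a contradiction.

**The sequence.** Consider the round, of depth $i$ and base $w$, that waits forever. Then $Km(y)\ge k_{i+1}$. A machine can read $0^A1$ and then $q$ block by block, printing labels as they are assigned. So every label assigned at depth $i+1$ has complexity at most $A+k_{i+1}+O(1)$.

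The $G_i$ kept labels of the round are side branches of $\omega=w0^\infty$ after $y$. Thus $D(\omega)\gtrsim2^{-A}G_i$.

The sequence $\omega$ is computable from $A$ and any subcall of the round. Hence
$$Km(\omega)\le A+2k_{i+1}+O(1)\le s:=C\,i\lceil\log i\rceil$$
for an integer $C$ independent of $A$. It follows that $D[s]\gtrsim2^As\log\log s$, with a constant independent of $A$. Let $A\to\infty$. $\square$

### (vii) and Corollary 2

Write $\eta_t=m(\bar x_t|x_{<t})\le1$, and let $y^*$ minimize $\ell_{x_ty}$. If $m(x_t|x_{<t})=1$, the choice of $y_t$ gives
$$\ell_{x_ty_t}+\eta_t\ell_{\bar x_ty_t}\le\ell_{x_ty^*}+\eta_t\ell_{\bar x_ty^*}.$$
So the regret at time $t$ is at most $\eta_t$. At such times also $m_{norm}(\bar x_t|x_{<t})\le\eta_t$. By Theorem 1(b) there are at most $Km(\omega)$ other times, and each contributes at most $1$.

At all times $m_{norm}(\bar x_t|x_{<t})\ge\eta_t/2$. For the square loss, $y_t=m_{norm}(1|x_{<t})$, and the regret equals $m_{norm}(\bar x_t|x_{<t})^2\ge\eta_t^2/4$. This proves (vii).

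These inequalities also show that every $X$ in Corollary 2 satisfies
$$N_\gamma[s]\lesssim X[s]\le D[s]+s.$$
By ¬(vi₃), $s\lesssim D[s]$ for large $s$. The corollary now follows from (vi₁) and ¬(vi₄). $\square$

## 6 Outlook and Open Problems

**Levin's definition.** For this variant we have not found the order of growth. We have shown only that $O(s\log\log s)$ fails and $O(s^2(\log\log s)^{1+\varepsilon})$ holds. A bound $O(s^{2-\varepsilon})$ would show that the two definitions of monotone complexity differ substantially as predictors.

**The error loss.** The upper bound covers all bounded losses, and it is sharp for the square loss. The constant $\gamma$ depends on $U$ and may be too small to change a binary decision. The worst-case number of wrong decisions of $\Lambda_m$ is therefore not determined here.

**Individual values of $s$.** For all large $s$, the error $D[s]$ lies between constant multiples of $s^2/\log s$ and $2^{K(\lceil\log s\rceil)}s^2/\log s$. The upper estimate is optimal in the sense of Corollary 2. We have no formula that is accurate to a constant factor at every $s$.
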